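# Error thresholds for greedy algorithms on multi-knapsack problems with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized greedy algorithm with dual weights solves the $\{0,1\}$ multi-knapsack problem with $m$ constraints to within $m$ times the largest profit. We show that, if $m$ is part of the input and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm reduces this bound by a constant factor.

We then consider $n$ items with independent uniform coefficients, capacities $\beta n$ with $1/4<\beta<1/2$, and $\log^4n\le m\le n^{1/10}$. With high probability the same algorithm has error $O(\sqrt{m\log m})$. The least error attainable by any greedy (priority) algorithm, even one that is given the optimal dual solution, is of exact order $\sqrt{m/\log n}$, although the integrality gap tends to zero. Under a hypothesis on continuous learning with errors, which is stronger than the usual lattice assumptions, no polynomial time algorithm attains error $m^{1/2-\varepsilon}$ when $m$ is a power of $n$ in this range.

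*Keywords.* Multi-knapsack problem, greedy heuristic, priority algorithm, computational complexity, worst-case analysis, probabilistic analysis.

## 1. Introduction

An instance of the multi-knapsack problem consists of $n$ items and a vector $b$ of $m$ capacities. Item $j$ has a profit $c_j\ge0$ and a vector of sizes $a_j\in\mathbb R_+^m$, the $j$th column of a matrix $A$. The problem is

$$\max\{c\cdot x:\ Ax\le b,\ x\in\{0,1\}^n\}.\tag{1}$$

We denote its value by $z^I$ and that of its LP-relaxation by $z^{\rm LP}$. The *error* of a feasible solution $x$ is $z^I-c\cdot x$, and its *slack* is $b-Ax$.

For weights $w\ge0$, the generalized greedy algorithm of Rinnooy Kan, Stougie and Vercellis [21] scans the items by decreasing ratio $c_j/(w\cdot a_j)$ and takes each one that still fits. We call it the *dual greedy algorithm* when $w$ is the optimal dual solution $\lambda^*$. Its error is then less than $mc_{\max}$, where $c_{\max}=\max_jc_j$, if ties favour the items that a basic optimal LP solution takes whole. It is shown in [21] that no choice of weights improves this bound, and that for fixed $m$ the relative error on random instances tends to zero. This leaves the question whether a different algorithm could do substantially better when the constraints are many, either in the worst case or on average.

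For fixed $m$ there are approximation schemes [8,15]. Under standard complexity assumptions their exponents must grow with $m$ [12], and for unbounded $m$ the ratio $m^{1/2-\varepsilon}$ is out of reach [10]. These results do not identify the best absolute error. On random instances the integrality gap is $O(\log^2n/n)$ for fixed $m$ [13], and in related models it depends polynomially on $m$ [5,6]. The resulting algorithms are polynomial only for fixed $m$. A replica calculation [18] suggests that greedy methods remain optimal to leading order when $m$ grows. The work closest to our probabilistic results concerns the balancing of random vectors, for which there are on-line algorithms [3], lower bounds for stable algorithms [16], and hardness results based on lattices [23]. The last of these require residuals much smaller than a single coefficient, whereas ours are much larger.

In Section 2 we prove that the bound $mc_{\max}$ is asymptotically optimal among all polynomial time algorithms, provided $m$ is part of the input and $\mathrm P\neq\mathrm{NP}$. The rest of the paper concerns the uniform model of Section 3, in which $\log^4n\le m\le n^{1/10}$. In Section 4 we bound the error of the dual greedy algorithm by $O(\sqrt{m\log m})$, and we give an adaptive greedy algorithm with error $O(\sqrt{m/\log n})$. In Section 5 we prove that the latter order is optimal for all priority algorithms. In Section 6 the exponent $1/2$ is extended to all polynomial time algorithms, subject to an unproved hypothesis.

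## 2. Worst-case error analysis

An instance of LABEL COVER is a biregular bipartite graph with sides $U$ and $V$, label sets $R_U$ and $R_V$, and a map $\pi_{uv}:R_U\to R_V$ for each edge. A labelling $\omega$ satisfies the edge $uv$ if $\pi_{uv}(\omega(u))=\omega(v)$. For every $\delta>0$ there are label sets of constant size for which it is NP-hard to distinguish between satisfiable instances and instances in which no labelling satisfies more than a fraction $\delta$ of the edges ([20]; see [11, Theorem 3.1]). The tests in the following proof adapt the biased long code used in [11].

**Theorem 2.1.** *Let $\varepsilon>0$ be fixed and let $m$ be part of the input. It is NP-hard to distinguish between $z^I\ge(1-\varepsilon)m$ and $z^I\le\varepsilon m$, even for unit profits and polynomially bounded integer sizes.*

**Proof.** It suffices to obtain $3\varepsilon m$ in the second case. Choose integers $q,k,r$ with

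$$1/q\le\varepsilon,\qquad(1-1/q)^k\le\varepsilon,\qquad(1-\varepsilon/k)^r\le\varepsilon,$$

and take an instance of LABEL COVER with $\delta=\varepsilon/k^2$.

A *test* $\tau$ consists of a vertex $v\in V$, a sequence $u_1,\dots,u_k$ of its neighbours, and a function $f:R_V\to\{1,\dots,q\}$. It *forbids* the label $l$ at $u_p$ if $f(\pi_{u_pv}(l))=1$. A set $T$ of tests *blocks* a vertex $u$ if every label of $u$ is forbidden by some test in $T$.

We create a constraint $(\tau,\mathbf u)$ for each test $\tau$ and each $\mathbf u\in U^r$. This constraint *owns* the items $(\tau,\mathbf u,\mathbf l)$, where $\mathbf l\in R_U^r$ assigns a label to each entry of $\mathbf u$. All profits are 1, and all capacities equal the total number $n$ of items. The size of item $(\tau,\mathbf u,\mathbf l)$ in a constraint $(\tau',\mathbf u')$ is the sum of two terms:

- $n$, if the constraint owns the item;
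- $1$, if $\tau'$ forbids one of the labels that $\mathbf l$ assigns to $\mathbf u$.

The construction has polynomial size. A feasible solution contains at most one item owned by each constraint.

Suppose that $\omega$ satisfies all edges. The tests with $f(\omega(v))\ne1$ form a fraction $1-1/q$ of all tests, and they forbid no label of $\omega$. For each such $\tau$ and each $\mathbf u$, select the item $(\tau,\mathbf u,\omega(\mathbf u))$. The constraints of these tests have load exactly $n$. The other constraints own no selected item, so their load is at most $n$. Hence $z^I\ge(1-\varepsilon)m$.

Now suppose that no labelling satisfies more than a fraction $\delta$ of the edges. Take a feasible solution, and let $T$ be the set of tests that occur in its items. Every test in $T$ has a constraint that is filled by an item it owns. Therefore no selected item uses a label forbidden by $T$, and its sequence $\mathbf u$ contains no blocked vertex. If $T$ blocks more than a fraction $\varepsilon/k$ of $U$, the solution has at most $(1-\varepsilon/k)^rm\le\varepsilon m$ items.

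Otherwise, give each unblocked vertex a label $\omega(u)$ that $T$ does not forbid, and label the rest of $U$ arbitrarily. Draw a test uniformly at random. It can belong to $T$ only in one of three cases.

(i) Some $u_p$ is blocked. By biregularity this has probability at most $\varepsilon$.

(ii) Two of the labels $\pi_{u_pv}(\omega(u_p))$ coincide. For a given pair this has probability at most $\delta$, since otherwise giving each $v$ its most frequent projected label would satisfy more than a fraction $\delta$ of the edges. The total probability is at most $\varepsilon$.

(iii) These $k$ labels are distinct and $f$ maps none of them to 1. This has probability at most $(1-1/q)^k\le\varepsilon$.

Thus $T$ contains at most a fraction $3\varepsilon$ of the tests, and the solution has at most $3\varepsilon m$ items. □

**Corollary 2.2.** *Let $m$ be part of the input, fix $\varepsilon>0$ and $\kappa\ge1$, and assume $\mathrm P\ne\mathrm{NP}$. Then no polynomial time algorithm guarantees*

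(i) *an error of at most $(1-\varepsilon)mc_{\max}$; or*

(ii) *a value of at least $(1-1/\kappa+\varepsilon)z^I$ on all instances with $z^I\ge\kappa mc_{\max}$.*

**Proof.** Apply Theorem 2.1 with $\varepsilon/3$. Part (i) is immediate. For (ii), add $\lceil(\kappa-1+\varepsilon/3)m\rceil$ items of size zero and profit one. In the first case $z^I\ge\kappa m$, so the algorithm returns at least $(\kappa-1+\varepsilon)m$. In the second case $z^I\le(\kappa-1+2\varepsilon/3)m+1$, which is smaller for large $m$. □

The dual greedy algorithm meets both guarantees with $\varepsilon=0$.

## 3. The probabilistic model and its LP-relaxation

From now on all $a_{ij}$ and $c_j$ are independent and uniform on $[0,1]$, and

$$b_i=\beta n,\qquad 1/4<\beta<1/2,\qquad\log^4n\le m\le n^{1/10}.$$

The number $\beta$ is fixed, and its range is that of [13]. Logarithms are natural. The letters $C$ and $c_0$ denote positive constants that depend only on $\beta$ and may change from line to line. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

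Define the reduced costs $r_j(\lambda)=c_j-\lambda\cdot a_j$ and the convex function $D(\lambda)=\lambda\cdot b+\sum_jr_j(\lambda)^+$. Then $z^{\rm LP}=\min_{\lambda\ge0}D(\lambda)=D(\lambda^*)$. For $x\in\{0,1\}^n$ with slack $s$,

$$D(\lambda)-c\cdot x=\lambda\cdot s+\sum_{j:\,x_j=0}r_j(\lambda)^++\sum_{j:\,x_j=1}r_j(\lambda)^-.\tag{2}$$

Let $M=\mathrm E[a_1a_1^{\rm T}]=I/12+\mathbf 1\mathbf 1^{\rm T}/4$ and

$$\bar\lambda=(1/2-\beta)M^{-1}\mathbf 1=\frac{6-12\beta}{1+3m}\,\mathbf 1 .$$

If $\lambda\ge0$, $\rho\ge0$ and $\|\lambda\|_1+\rho\le1$, integration over $c_1$ gives

$$\mathrm E\big[a_1\,1\{r_1(\lambda)>\rho\}\big]=(\beta-\rho/2)\mathbf 1-M(\lambda-\bar\lambda).\tag{3}$$

We have $\|\bar\lambda\|_1<2-4\beta<1$. By Hoeffding's inequality, whp $\bar\lambda\cdot a_j=1-2\beta+o(1)$ for all $j$.

We regard the items as points of $[0,1]^{m+1}$ and use the relative Vapnik–Chervonenkis inequality [7, Theorem 5.1] in the following form. Whp, simultaneously for all subsets $W$ of this cube that are Boolean combinations of three halfspaces, the number of items in $W$ is

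$$n\operatorname{vol}W+O\big(\sqrt{n\operatorname{vol}W\cdot m\log n}+m\log n\big).\tag{4}$$

**Lemma 3.1.** *Let $Y$ be a sum, with arbitrary fixed signs, of $k$ independent uniform vectors in $[0,1]^m$. For all $v\in\mathbb R^m$ and $d>0$,*

$$\Pr\{\|Y-v\|_1\le dm\}\le(8d/\sqrt k)^m.$$

**Proof.** Each coordinate of $Y$ has density at most $\sqrt{2/k}$ [2]. The $\ell_1$-ball has volume $(2dm)^m/m!\le(2ed)^m$. □

**Lemma 3.2.** *Whp $\lambda^*$ lies in the ball $B=\{\lambda:\|\lambda-\bar\lambda\|_2\le7\sqrt{m/n}\}$.*

**Proof.** Every $\lambda\in B$ has $\lambda_i=(1+o(1))\bar\lambda_i$. Let $L(\lambda)$ be the total size of the items with $r_j(\lambda)>0$, and put $e(\lambda)=L(\lambda)-\mathrm EL(\lambda)$. By (3), the vector $g(\lambda)=nM(\lambda-\bar\lambda)-e(\lambda)$ is a subgradient of $D$ at $\lambda\in B$.

The vector $M^{-1/2}e(\bar\lambda)$ is a sum of $n$ independent centred vectors, each with covariance at most $I$ and squared length at most $12m$. Its squared length thus has mean at most $nm$ and variance at most $2n^2m+144nm^2$, and is whp at most $2nm$.

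For $\lambda\in B$, the region in which $r(\lambda)$ and $r(\bar\lambda)$ differ in sign has volume at most $7m/\sqrt n$. Write $a_{ij}=\int_0^11\{a_{ij}>t\}\,dt$ and apply (4). This gives $\|e(\lambda)-e(\bar\lambda)\|_\infty=O(mn^{1/4}\sqrt{\log n})=o(\sqrt n)$. Hence whp $\|M^{-1/2}e(\lambda)\|_2<2\sqrt{nm}$ throughout $B$.

The ellipsoid $\|M^{1/2}(\lambda-\bar\lambda)\|_2\le2\sqrt{m/n}$ lies in $B$, and on its boundary $g(\lambda)\cdot(\lambda-\bar\lambda)>0$. By convexity it contains all minimizers of $D$. □

For a set $F$ of $m$ items, let $A_F$ be the matrix of their sizes. For $\lambda\in B$, let $\Pr_{F,\lambda}$ be the model obtained by replacing $c_j$ by $\lambda\cdot a_j$ for all $j\in F$.

**Lemma 3.3.** *If the event $\mathcal E$ implies $\lambda^*\in B$, then*

$$\Pr\{\mathcal E\}=\sum_F\int_B\mathrm E_{F,\lambda}\Big[|\det A_F|\;1\{\mathcal E,\ b-L(\lambda)\in A_F[0,1]^m\}\Big]\,d\lambda .$$

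**Proof.** Almost surely the optimal LP solutions are unique and nondegenerate. If $\lambda^*\in B$, all constraints are tight. The items with zero reduced cost then form a set $F$ of size $m$, and they are the fractional ones. Conversely, a vector $\lambda\in B$ with zero reduced cost exactly on $F$ is optimal if and only if $b-L(\lambda)\in A_F[0,1]^m$. The formula follows from the substitution $c_F=A_F^{\rm T}\lambda$. □

Call item $j$ *rich* if $c_j>3/2-2\beta$. A rich item has positive reduced cost for every $\lambda\in B$. Except with probability $e^{-c_0n}$ there are at least $c_0n$ rich items, and given the set of rich items their sizes are independent and uniform. The same is true under $\Pr_{F,\lambda}$.

## 4. Probabilistic error analysis

We start with the dual greedy algorithm. The $m$ fractional items have the same ratio, and we scan them in order of index.

**Theorem 4.1.** *In the model of Section 3, whp the dual greedy algorithm has error at most $9\sqrt{m\log m}$.*

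**Proof.** Condition on the set of rich items, which we may assume to have size at least $c_0n$. Their total size $\sigma$ has density $\prod_i\varphi(\sigma_i)$, where $\varphi$ is unimodal with maximum $O(n^{-1/2})$.

Call $y$ irregular if $\varphi$ varies by more than a factor 2 on $[y-m,y+m]$. At such a point, $\varphi(y)$ is at most twice the oscillation of $\varphi$ on this interval. The integral of the oscillation over $y$ is at most $4m\max\varphi$. So the probability that some $\sigma_i$ is irregular is $O(m^2/\sqrt n)=o(1)$.

Write $L(\lambda)=\sigma+L'$. In Lemma 3.3, replace the variable $\sigma$ by the vector of fractional values $x=A_F^{-1}(b-L'-\sigma)$. For given $F$, the joint density of $\lambda^*$, $A_F$, $x$ and the other items that are not rich is then proportional to

$$(\det A_F)^2\prod_i\varphi\big(b_i-L'_i-(A_Fx)_i\big).$$

Condition on all these variables except row $i$ of $A_F$. This row $u\in[0,1]^m$ has density proportional to $(d\cdot u)^2\varphi(t-x\cdot u)$, where $d$ is a vector of cofactors and $t=b_i-L_i'$. If $\varphi$ varies by more than a factor 2 on $[t-m,t]$, then $\sigma_i$ is irregular. Otherwise the conditional density is at most $24m$, because $(d\cdot u)^2\le m\|d\|_2^2$ while its average over the cube is at least $\|d\|_2^2/12$.

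Put $h=2\sqrt{m\log m}$. In each row consider the sum $\sum_{j\in F}x_j(a_{ij}-1/2)$ and the $m$ initial sums of the sequence $(a_{ij}-1/2)_{j\in F}$. By Hoeffding's inequality, all of these lie in $[-h,h]$, except with probability $48m^2(m+1)m^{-8}+o(1)$.

Let $X=\sum_{j\in F}x_j$. After the items with positive reduced cost have been taken, every slack is within $h$ of $X/2$. The first $\max\{0,\lfloor X-4h\rfloor\}$ items of $F$ therefore fit, and they leave slacks of at most $4h+1$. By (2) the value at this moment is at least $z^{\rm LP}-4h-1$, and it can only increase. □

Greedy rules that adapt to the remaining capacities go back to Toyoda [22]. The general notion is that of an adaptive *priority algorithm* [4]. At each step such an algorithm chooses a priority function on the set of all possible items. It is then shown the unexamined item of highest priority, and it accepts or rejects this item irrevocably. Its choices may be arbitrary measurable functions of $n$, $m$, $b$, the items examined so far, and random bits. The accepted items must fit.

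We construct such an algorithm in two phases.

**Lemma 4.2.** *There is a priority algorithm that whp accepts a set $S$ of items and identifies an ordered pool of at least $n^{2/3}/2$ unexamined items, such that the following holds for a number $K\in[m^2\log^4n,\,16m^2\log^4n]$.*

(i) *The slack of $S$ is $(K/2)\mathbf 1+y$, where $\|y\|_\infty\le K/(m\log n)$.*

(ii) *If adding at most $K$ pool items to $S$ gives a feasible solution with slack $s$, then its value is at least $z^{\rm LP}-\|s\|_\infty-o(1)$.*

(iii) *Given the items of $S$ and the size of the pool, the sequence of size vectors in the pool is within total variation distance $o(1)$ of an independent uniform sequence.*

**Proof.** Put $K_0=n$, $K_{t+1}=m\sqrt{K_t}\log^2n$ and $\rho_t=K_t/n$. Let $K=K_T$ be the first term not exceeding $16m^2\log^4n$. Then $T=O(\log\log n)$, $K\le n^{0.21}$, and $K_{t+1}\le K_t/4$ for $t<T$.

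Start with the weights $w^1=\bar\lambda$. In round $t=1,\dots,T$, accept all remaining items in the region $R_t=\{(a,c):c-w^t\cdot a>\rho_t\}$. Let $e_t$ be the total size of the items in $R_t$ minus $n\int_{R_t}a$, with $e_0=0$, and set

$$w^{t+1}=\bar\lambda+M^{-1}e_t/n .$$

To detect the end of a round, the algorithm places the item of least profit directly after $R_t$ in its order and rejects it. Whp these $T$ items lie neither in any $R_t$ nor in the pool, so we may disregard this device.

We claim that whp the regions increase and

$$\|e_t-e_{t-1}\|_\infty\le\sqrt{K_{t-1}}\log n=K_t/(m\log n)\qquad(t=1,\dots,T).\tag{5}$$

For $t=1$ this is Hoeffding's inequality. Suppose that it holds up to $t$. Then $\|w^{t+1}-w^t\|_1\le12\rho_t/\log n\le\rho_t/2$. Hence $R_t\subseteq R_{t+1}$, and the difference has volume at most $2\rho_t$. Moreover $\|w^{t+1}-\bar\lambda\|_1\le\rho_1=o(1/m)$, so (3) applies.

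Given the past, the remaining items are independent and uniform on the complement of $R_t$, which has volume $1-2\beta+o(1)$. By (4), the conditional mean of $e_{t+1}-e_t$ has coordinates $O(\rho_t\sqrt{nm\log n})=o(\sqrt{K_t})$. Bernstein's inequality now gives (5) for $t+1$, with failure probability $n^{-\omega(1)}$. This proves the claim. By (3) the slack after round $t$ is $(K_t/2)\mathbf 1-(e_t-e_{t-1})$, which yields (i).

The pool consists of the items with $-n^{-1/3}\le r_j(w^T)\le K/n$, in order of decreasing reduced cost. Whp it has at least $n^{2/3}/2$ members, of which at most $2K$ have positive reduced cost. For $\lambda=w^T$, the two sums in (2) therefore total at most $2K^2/n+Kn^{-1/3}=o(1)$. Since $w^T\ge 0$ and $\|w^T\|_1<1$, this gives (ii).

Finally, the pair $(a_j,r_j)$ of a pool item is uniform on a product set, except that the part where $w^T\cdot a_j+r_j<0$ is missing. This part has relative volume $e^{-c_0m}=o(1/n)$, which gives (iii). □

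The second phase evens out the slacks by means of a barrier potential, an idea used in discrepancy theory in [3,19]. The choice among many candidates gains a factor $\sqrt{\log n}$. Put $\eta=\sqrt{\log n}/90$ and $H=\sqrt m/\eta$, and define

$$\Phi(y)=\min_{\zeta>\|y\|_\infty}\Big\{\zeta+\eta^{-2}\sum_if_\zeta(y_i)\Big\},\qquad f_\zeta(t)=\frac1{\zeta-t}+\frac1{\zeta+t}.$$

The function $\Phi$ is 1-Lipschitz for $\|\cdot\|_\infty$, and $\|y\|_\infty\le\Phi(y)\le\|y\|_\infty+3H$. Let $\zeta$ be the minimizer and put $d_i=\zeta-|y_i|$. The first order condition and the Cauchy–Schwarz inequality give

$$\eta^2/2\le\sum_id_i^{-2}\le\eta^2,\qquad\Phi(y)\le\zeta+2H.\tag{6}$$

With $\theta_i=\min\{1,9/d_i\}$ and $\operatorname{sgn}0=1$, define a density on $[0,1]^m$ by

$$p_y(a)=\prod_i\big(1+\theta_i\operatorname{sgn}(y_i)\operatorname{sgn}(a_i-1/2)\big).$$

**Lemma 4.3.** *Let $n$ be large, let $\Phi(y)\ge8H$, and let $a$ have density $p_y$. Then $y'=y-(a-\mathbf 1/2)$ satisfies*

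$$\mathrm E\,e^{\eta^2\Phi(y')}\le e^{\eta^2\Phi(y)-\mu},\qquad\text{where }\mu=\eta^3/(9\sqrt m).$$

**Proof.** By (6), $\zeta\ge6H$. A coordinate with $d_i<9$ moves towards zero with certainty, and every coordinate moves by at most $1/2$. So $\zeta$ remains admissible, and

$$\eta^2\big(\Phi(y')-\Phi(y)\big)\le\sum_i\Delta_i,\qquad\Delta_i=f_\zeta(y'_i)-f_\zeta(y_i).$$

The $\Delta_i$ are independent. We show that

$$\mathrm Ee^{\Delta_i}\le\exp\big(-\tfrac12\max\{d_i,9\}^{-3}+12\zeta^{-3}\big).\tag{7}$$

By symmetry assume $y_i\ge0$. Note that $f_\zeta'(t)\ge\frac89(\zeta-t)^{-2}$ for $t\ge\zeta/2$.

If $d_i<9$, then $\Delta_i\le0$. With probability $1/2$ the step has length at least $1/4$, and then $\Delta_i\le-1/500$. This implies (7).

Now let $d_i\ge9$. Then $|\Delta_i|\le d_i^{-2}$, so $\mathrm Ee^{\Delta_i}\le\exp(\mathrm E\Delta_i+d_i^{-4})$. The step has mean $-9/(4d_i)$ and second moment $1/12$, and Taylor's formula gives

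$$\mathrm E\Delta_i\le-\frac9{4d_i}f'_\zeta(y_i)+\frac1{5d_i^3}.$$

If $y_i\ge\zeta/2$, the first term is at most $-2d_i^{-3}$, and (7) follows. If $y_i<\zeta/2$, the first term is nonpositive, so $\mathrm Ee^{\Delta_i}\le\exp(d_i^{-3})$. Then (7) follows from $d_i^{-3}\le8\zeta^{-3}$.

Next, $\sum_i\max\{d_i,9\}^{-3}\ge\eta^3/(3\sqrt m)$. If all $d_i\ge9$, this follows from (6) and Hölder's inequality. Otherwise it holds because $\eta^3/\sqrt m\to0$. Since $12m\zeta^{-3}\le\eta^3/(18\sqrt m)$, the product of the bounds (7) is at most $e^{-\mu}$. □

**Theorem 4.4.** *In the model of Section 3, there is a randomized priority algorithm whose error is whp $O(\sqrt{m/\log n})$.*

**Proof.** After the phase of Lemma 4.2, scan the pool. Accept item $j$ with probability $\min\{1,p_y(a_j)/n^{1/4}\}$, and upon acceptance replace $y$ by $y-(a_j-\mathbf 1/2)$. Stop after $k=\lfloor K-18H\rfloor$ acceptances, or earlier if an item would not fit.

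By (6),

$$\int p_y^2=\prod_i(1+\theta_i^2)\le e^{81\eta^2}=n^{1/100}.$$

The region where $p_y>n^{1/4}$ thus has $p_y$-measure at most $n^{-0.24}$. As $k\le n^{0.21}$, the accepted vectors can be coupled whp with vectors drawn successively from the exact densities $p_y$. The expected number of candidates needed is at most $2kn^{1/4}=o(n^{2/3})$, so whp the pool suffices.

For the exact process, let $y^t$ be the vector after $t$ steps and put $V_t=\mathrm Ee^{\eta^2\Phi(y^t)}$. Lemma 4.3 and the Lipschitz property give

$$V_{t+1}\le e^{-\mu}V_t+e^{\eta^2(8H+1/2)}.$$

By Lemma 4.2(i), $\eta^2\Phi(y^0)=o(\mu k)$. Hence $V_k\le(3/\mu)e^{\eta^2(8H+1/2)}$. Markov's inequality shows that $\Phi(y^k)\le9H$, except with probability $O(\sqrt m\,e^{-\eta\sqrt m/2})$.

The final slack $\frac12(K-k)\mathbf 1+y^k$ then lies in $[0,18H+1/2]^m$. So all $k$ items fit, and Lemma 4.2(ii) bounds the error by $18H+1$. □

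For the lower bounds we need to know that much better solutions exist. We use the second moment method, as in [5,13], and make no attempt to obtain the best rate.

**Lemma 4.5.** *Whp $z^{\rm LP}-z^I=o(1)$.*

**Proof.** Let $s$ be the slack in Lemma 4.2, and put $k=\lfloor K\rfloor$. It suffices to find $k$ pool items with total size in the box $\prod_i[s_i-1/m,s_i]$.

The centre of this box, divided by $k$, has coordinates $1/2+O(1/(m\log n))$. The cube $Q$ of side $1-1/m$ around that point lies in $[0,1]^m$ and has volume at least $1/4$. So whp the pool supplies $k$ groups of $m^2$ items whose sizes are independent and uniform on $Q$. Let $Z$ count the choices of one item from each group that hit the box, and let $p$ be the probability that a given choice does so.

A centred sum of $t$ variables uniform on $[0,1]$ has its maximal density at 0, and on $[-1,1]$ its density is $\sqrt{6/(\pi t)}\,(1+O(1/t))$ [14, Section XVI.2]. It follows that $p\ge n^{-m}$. It also follows that, if two choices share $l\le k/2$ items and the first hits the box, then the second does so with conditional probability at most

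$$p\,(1-l/k)^{-m/2}e^{O(m/k)}\le p\,e^{ml/k+O(m/k)}.$$

For two random choices, $l$ is binomial with parameters $k$ and $m^{-2}$. Hence

$$\frac{\mathrm EZ^2}{(\mathrm EZ)^2}\le e^{O(m/k)}\,\mathrm Ee^{ml/k}+n^m2^km^{-k}=1+o(1),$$

and whp $Z>0$. □

## 5. Lower bounds for greedy algorithms

Let $\bar x_j=1\{r_j(\bar\lambda)>0\}$. For a constant $C_1$ to be chosen, call $x\in\{0,1\}^n$ *$E$-tight* if

$$\|b-Ax\|_1\le C_1mE\qquad\text{and}\qquad\|x-\bar x\|_1\le6n^{2/3}.$$

**Lemma 5.1.** *For a suitable $C_1$, whp every feasible solution with error at most $E$, where $1\le E\le m$, is $E$-tight.*

**Proof.** By Lemma 4.5, the right-hand side of (2) at $\lambda^*$ is at most $2E$. By Lemma 3.2, $\lambda_i^*\ge c_0/m$ for all $i$. This bounds the slack.

The same lemma gives $|r_j(\lambda^*)-r_j(\bar\lambda)|\le n^{-1/3}$. Whp at most $5n^{2/3}$ items have $|r_j(\bar\lambda)|\le2n^{-1/3}$. Any other item with $x_j\ne\bar x_j$ contributes at least $n^{-1/3}$ to (2), so there are at most $2En^{1/3}\le n^{2/3}$ such items. □

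We now allow a priority algorithm to know $\lambda^*$ exactly, so that the dual greedy algorithm is included. We also allow exponentially many algorithms to be run, of which the best is kept.

**Theorem 5.2.** *In the model of Section 3, for every constant $Q\ge1$ there is a $\delta>0$ with the following property. For any family of at most $Q^m$ priority algorithms, chosen independently of the instance and each given $\lambda^*$, whp all of them have error greater than $\delta\sqrt{m/\log n}$.*

**Proof.** By conditioning on the random bits we may assume that the algorithms are deterministic. Put $\ell=\lceil m/\log n\rceil$ and $E=\delta\sqrt{m/\log n}$. Note that $n^{\ell+1}\le e^{2m}$.

For a set $J$ of at most $m$ items, define

$$\nu(J)=m^{-3/2}\max_{y\in[0,1]^J}\Big\|\sum_{j\in J}y_j(a_j-\mathbf 1/2)\Big\|_1.$$

Hoeffding's inequality, with a union bound over the vertices $y$ and the $2^m$ sign vectors, gives

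$$\Pr\{\nu(J)>t\}\le4^me^{-2t^2m}.\tag{8}$$

So whp $\nu(J)\le2$ for all $J$ of size $\ell$.

Fix one algorithm, a set $J$ of $\ell$ items, and an integer $t$ with $0\le t<n$. Let $\mathcal E$ be the event that $\lambda^*\in B$, that $\nu(J)\le2$, and that the algorithm returns an $E$-tight solution of $t+\ell$ items, with $J$ as the last $\ell$ accepted. An $E$-tight solution has more than $\ell$ items. By Lemmas 3.2 and 5.1, it therefore suffices to show that the probabilities of all these events sum to $o(1)$.

We apply Lemma 3.3. Hadamard's inequality gives $|\det A_F|\le m^{m/2}$, and $\operatorname{vol}B\le(C/\sqrt n)^m$. Since $\binom nm\le(en/m)^m$,

$$\Pr\{\mathcal E\}\le\big(C\sqrt{n/m}\big)^m\sup_{F,\lambda}\ \Pr\nolimits_{F,\lambda}\{\mathcal E,\ b-L(\lambda)\in A_F[0,1]^m\}.\tag{9}$$

Fix $F$ and $\lambda$. On the event in (9), the algorithm receives the constant vector $\lambda$. We derive two necessary conditions for this event.

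The first condition involves only items outside $J$. Let $L'$ be the part of $L(\lambda)$ that comes from these items. Then $b-L'$ is a combination of the $a_j$, $j\in F\cup J$, with coefficients in $[0,1]$. Hence for some integer $k\in[0,m]$,

$$\|b-L'-k\mathbf 1\|_1\le\big(\nu(F\setminus J)+3\big)m^{3/2}.$$

We apply Lemma 3.1 to the rich items outside $J$, and then use (8). The first condition has probability at most

$$e^{-c_0n}+(m+1)\big(C\sqrt{m/n}\big)^m\,\mathrm E\big[(\nu(F\setminus J)+3)^m\big]\le\big(C\sqrt{m/n}\big)^m.$$

For the second condition, run the same algorithm with the items of $J$ withheld. The two runs agree until the original run is shown an item of $J$. The set $S$ of the first $t$ accepted items is therefore a function of the items outside $J$, and we must have

$$\Big\|b-\sum_{j\in S}a_j-\sum_{j\in J}a_j\Big\|_1\le C_1mE .$$

Under $\Pr_{F,\lambda}$, the sizes in $J$ are uniform and independent of the other items. Given those items, Lemma 3.1 bounds the probability of the second condition by $(8C_1\delta)^m$.

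Substitution in (9) gives $\Pr\{\mathcal E\}\le(C\delta)^m$. There are at most $(Qe^2)^m$ events, so a sufficiently small $\delta$ completes the proof. □

Theorems 4.4 and 5.2 determine the least error of a priority algorithm to be $\Theta(\sqrt{m/\log n})$. By Theorem 4.1, the dual greedy algorithm is within a factor $O(\sqrt{\log m\log n})$ of it.

An algorithm of any kind that passes this threshold must be very sensitive to its data. The proof uses an overlap gap, in the sense of [16].

**Theorem 5.3.** *In the model of Section 3, there is a $\delta>0$ with the following property. Let an arbitrary algorithm have error at most $\delta\sqrt{m/\log n}$ whp. Draw one randomly chosen profit afresh, and run the algorithm again with the same random bits. For large $n$, with probability at least $\delta$ the two solutions differ in at least $m/\log n$ items.*

**Proof.** Let $\ell$ and $E$ be as before. At most $e^{3m}$ vectors $v\in\{0,\pm1\}^n$ satisfy $\ell\le\|v\|_1\le2\ell$. By Lemma 3.1, if $\delta$ is small, whp none of them has $\|Av\|_1\le2C_1mE$. On the set

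$$X=\{x\in\{0,1\}^n:\|b-Ax\|_1\le C_1mE\},$$

being at distance less than $\ell$ is then an equivalence relation. Choose a representative of each class, depending on $A$ only.

Let $j$ be the chosen item. Call a run faithful if its solution is $E$-tight and the representative of that solution agrees with $\bar x$ at $j$. For either run, $j$ is independent of the instance. So the run is faithful except with probability $(\ell+6n^{2/3})/n+o(1)=o(1)$.

The new profit changes $\bar x_j$ with probability $4\beta(1-2\beta)+o(1)$. If it does and both runs are faithful, then the two solutions lie in different classes. □

Theorem 5.2 does not cover weights that are optimized over all of $\mathbb R_+^m$ with full knowledge of the instance. We leave open how much such weights can gain in the present range of $m$.

## 6. Computational complexity of improving on greedy

Consider the following continuous version of learning with errors. The input consists of a uniform matrix $A\in[0,1]^{m\times n}$ and a vector $u\in(\mathbb R/\mathbb Z)^n$.

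- In the *null case*, $u$ is uniform and independent of $A$.
- In the *planted case*, $u=A^{\rm T}\xi+e\bmod1$, where $\xi$ is uniform on $[-\alpha,\alpha]^m$ and $e$ is uniform on $[-1/n,1/n]^n$, all independently.

The *advantage* of a test is the difference between its acceptance probabilities in the two cases. Running times count operations on real numbers.

The reductions in [23] use a single solution with a very small residual. Here the residuals are large, so we average a Fourier character over many solutions, in the manner of [1]. We need the minimum modulus theorem [17, Chapter I, Theorem 11], which reads as follows. Let $g$ be entire, with $g(0)=1$ and $\log|g|\le\Lambda$ on the disc of radius $2e$, and let $0<\gamma<1$. Then

$$\log|g|\ge-\big(2+\log(3e/2\gamma)\big)\Lambda$$

on the unit disc, outside a family of discs whose radii sum to at most $4\gamma$.

**Theorem 6.1.** *Let $1\le E\le m$ and $0<\alpha\le1$. Suppose that an algorithm with running time $T$ has error at most $E$, with probability at least $1/2$, in the model of Section 3. Then for large $n$ there is a test with advantage at least $1/4$ and running time $T\,n^{O(1+\alpha mE)}$.*

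**Proof.** Given $A$, draw random profits and run the algorithm to obtain $x$. Define

$$G=\mathrm E\big[1\{x\text{ is }E\text{-tight}\}\,e^{2\pi i\,u\cdot x}\ \big|\ A,u\big].$$

Tightness can be checked in polynomial time, so $G$ can be estimated by repetition.

In the null case, let $p_x$ be the probability, given $A$, that the solution equals $x$ and is tight. Orthogonality of characters gives

$$\mathrm E\big[|G|^2\mid A\big]=\sum_xp_x^2\le\max_xp_x.$$

Whp over $A$, the $\bar x_j$ are independent bits with means $2\beta+o(1)$. The probability that $\bar x$ is within distance $6n^{2/3}$ of a given $x$ is then at most $e^{-c_0n}$. Hence whp $|G|\le e^{-c_0n/3}$.

For the planted case, call $A$ good if the solution is tight with conditional probability at least $1/4$. By Lemma 5.1, $A$ is good with probability at least $1/3-o(1)$. Write $(\xi,e)=t(\xi',e')$, where $t=\max\{\|\xi\|_\infty/\alpha,\ n\|e\|_\infty\}$. The scalar $t$ is independent of $(A,\xi',e')$ and has density at most $m+n$ on $[0,1]$. For a tight solution with slack $s$,

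$$u\cdot x\equiv\xi\cdot b+tY\pmod1,\qquad Y=e'\cdot x-\xi'\cdot s,$$

and $|Y|\le N:=1+C_1\alpha mE$. For good $A$ we therefore have $|G|\ge|g(t)|/4$, where

$$g(t)=\mathrm E\big[e^{2\pi itY}\ \big|\ A,\xi',e',\ x\text{ tight}\big].$$

The function $g$ is entire, $g(0)=1$, and $|g(t)|\le e^{2\pi N|t|}$. The minimum modulus theorem with $\gamma=n^{-2}$ shows that $|G|\ge n^{-CN}$, except with probability $O(1/n)$ over $t$.

Since $N\log n=o(n)$, this is far larger than the bound in the null case. The test estimates $G$ to within $n^{-CN}/4$, which whp takes $n^{O(N)}$ repetitions, and accepts if the estimate exceeds $n^{-CN}/2$ in modulus. Its advantage is at least $1/3-o(1)$. □

**Hypothesis.** *For all fixed $\gamma\in(0,1/10]$ and $\delta\in(0,1/2)$, with $m=\lfloor n^\gamma\rfloor$ and $\alpha=m^{-1/2+\delta}$, no test with running time $\exp(m^{1-\delta})$ has advantage at least $1/4$ for all large $n$.*

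We know of no algorithm that contradicts this hypothesis. The Gaussian version of the problem, with a longer secret vector, is as hard as worst-case lattice problems [9]. That reduction does not give a nearly exponential bound for the present parameters, so the hypothesis goes beyond the usual lattice assumptions.

**Corollary 6.2.** *Assume the hypothesis. Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1/10$, and let $0<\varepsilon<1/2$. Then no polynomial time algorithm has error at most $m^{1/2-\varepsilon}$, with probability at least $1/2$ for all large $n$, in the model of Section 3.*

**Proof.** Take $\delta=\varepsilon/3$. Theorem 6.1 would give a test with running time $\exp(O(m^{1-2\delta}\log m))$. □

Whether this conclusion follows from a standard worst-case assumption is an open question.
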